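\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks

\DeclareMathOperator{\Clip}{Clip}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{Differentially Private Stochastic Optimization with Heavy-tailed Data: Simple Clipping Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex optimization under differential privacy (DP) when the gradient has a bounded $p$-th moment in every direction. Zhao et al.\ obtained excess risk $\tilde{O}(\sqrt{d/n}+\sqrt{d}(\sqrt{d}/n\epsilon)^{1-1/p})$ for all $\epsilon\leq 1$, using an iterative robust mean estimator, privacy amplification by shuffling and a union bound over the parameter space. We give a short proof that needs none of these tools. The algorithm is gradient descent with clipping and Gaussian noise. We compare it with a run that ignores one sample, and bound the variance of the likelihood ratio of the two runs by an elementary recursion. The resulting risk is $O(\sqrt{d/n}+(d\sqrt{\ln(1/\delta)}/n\epsilon)^{1-1/p})$. This implies the earlier bound, improves its privacy term by a factor of $d^{1/(2p)}$, and holds without smoothness.
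\end{abstract}

\section{Introduction}

The standard way to train a model under differential privacy (DP) \cite{dwork2006} is to clip the gradient of each sample, average, and add Gaussian noise \cite{abadi2016}. If the gradients are heavy-tailed, the clipping radius has to be large to keep the bias small. The clipped average then concentrates poorly. This matters because the same samples are used at every step, so each gradient is evaluated at a point that depends on them.

Kamath, Liu and Zhang \cite{kamath2022} handle this dependence by making the gradient estimate accurate at all points simultaneously. Zhao, Wu, Liu, Wang, Fan and Li \cite{zhao2024} sharpen that approach for gradients with bounded $p$-th moments in all directions. With $n$ samples in dimension $d$, their main theorem gives excess risk $\tilde{O}(\sqrt{d/n}+\sqrt{d}(\sqrt{d}/n\epsilon)^{1-1/p})$ for all $\epsilon\leq 1$. Their analysis of simple clipping leaves an extra term $d^{3/2-1/p}/n^{1-1/p}$. To remove it, they build a second estimator, which aggregates noisy group means by solving a sequence of mixed-integer programs. Its accuracy rests on symmetrization, contraction and bounded differences, and its privacy on amplification by shuffling.

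In this paper, we prove their risk bound with simple clipping alone. We never ask the estimate to be accurate at all points, or with high probability. Besides the textbook analysis of gradient descent, the proof has two steps.

\emph{1) Clipping at a fixed point.} Clipping does not increase the second moment in any direction, and H\"older's inequality bounds its bias.

\emph{2) Deleting one sample.} If the algorithm ignores a sample, then the iterates are independent of it, and the first step applies. We show that the $\chi^2$ divergence between the real run and this modified run is $O(d/n)$. By the Cauchy--Schwarz inequality, reusing the data then costs only $O(\sqrt{d/n})$.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{c|c|c}
\hline
Source & Moments bounded for & Bound of risk\\
\hline
\cite{kamath2022}, first method & each coordinate & $\frac{d}{\sqrt{n}}+\sqrt{d}\big(\frac{d^{3/2}}{n\epsilon}\big)^{1-\frac{1}{p}}$\\
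\cite{asi2024} & $\sup_{\bw}\norm{\nabla l(\bw,\bZ)}$ & $\frac{G_2}{\sqrt{n}}+G_p\big(\frac{\sqrt{d}}{n\epsilon}\big)^{1-\frac{1}{p}}$\\
\cite{zhao2024}, simple clipping & each direction & $\sqrt{\frac{d}{n}}+\sqrt{d}\big(\frac{\sqrt{d}}{n\epsilon}\big)^{1-\frac{1}{p}}+\frac{d^{3/2-1/p}}{n^{1-1/p}}$\\
\cite{zhao2024}, iterative updating & each direction & $\sqrt{\frac{d}{n}}+\sqrt{d}\big(\frac{\sqrt{d}}{n\epsilon}\big)^{1-\frac{1}{p}}$\\
\hline
\textbf{This paper, simple clipping} & each direction & $\sqrt{\frac{d}{n}}+\big(\frac{d}{n\epsilon}\big)^{1-\frac{1}{p}}$\\
\hline
\end{tabular}
\caption{Excess risk under $(\epsilon,\delta)$-DP, up to constants and logarithms. $G_j^j$ bounds the $j$-th moment of the Lipschitz constant of a sample.}\label{tab}
\end{table}

Table \ref{tab} compares the result with earlier ones. Apart from classical inequalities, the only results that we use without proof are the standard privacy rules in Lemma \ref{lem:basics}.

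\section{Related Work}

\textbf{DP optimization.} The optimal population risk for Lipschitz losses was found in \cite{bassily2019}. Heavy-tailed gradients were studied in \cite{wang2020}, and then in \cite{kamath2022,lowy2023,zhao2024}. Asi, Liu and Tian \cite{asi2024} reach nearly optimal rates by a different route. They solve a sequence of regularized empirical problems on disjoint data, boost each solution by geometric aggregation, and combine the phases by population-level localization. Lowy builds on this framework to treat pure DP \cite{lowy2026pure} and user-level DP \cite{lowy2026user}. The latter work is close to ours in that it uses the stability provided by privacy to control the clipping bias at adaptive iterates. These three papers assume moments of $\sup_{\bw}\norm{\nabla l(\bw,\bZ)}$. The assumption of \cite{zhao2024} concerns one $\bw$ at a time and does not control this supremum, so their theorems do not cover it.\footnote{For $d\geq 2$, let $\bw$ range over the unit ball, let $\bZ$ be uniform on the unit sphere, and let $l(\bw,\bZ)=\frac{K}{2\tau}(\langle\bw,\bZ\rangle-1+\tau)_+^2$. The supremum always equals $K$, while the moments of the gradient at a fixed $\bw$ tend to zero uniformly as $\tau\to 0$.} Our proof has no regularization, phases or aggregation.

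\textbf{Mean estimation with directional moments.} Our clipping radius and the bound on its bias follow Kamath, Singhal and Ullman \cite{kamath2020}, who estimate the mean with error $\tilde{O}(\sqrt{d/n}+(d/n\epsilon)^{1-1/p})$. Narayanan \cite{narayanan2023} shows that this is optimal up to logarithms for fixed $p$ and polynomially small $\delta$. We obtain the same rate for convex optimization.

\textbf{Stability of noisy algorithms.} Comparing runs with and without one sample is an established technique. The closest source for us is the leave-one-out KL stability of Feldman and Steinke \cite{feldman2018}, who showed that Gaussian noise can be calibrated to the variance of adaptive queries. Further variance-based guarantees appear in \cite{shenfeld2021}, and leave-one-out $\chi^2$ stability is used for subsampling in \cite{blanc2023}. Divergences between trajectories of noisy gradient methods are used in \cite{mou2018,negrea2019}. Our Cauchy--Schwarz step is the Hammersley--Chapman--Robbins inequality \cite{chapman1951}, which Wang, Gao and Calmon \cite{wang2021} apply to the generalization of noisy iterative algorithms.

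What we add is the recursion \eqref{eq:recursion} and its application to this problem. It shows that, at the noise level which privacy already requires, the $\chi^2$ divergence of the whole trajectory is controlled by the second moment of the gradient at a fixed point.

\section{Preliminaries}

Two datasets in $\mathcal{Z}^n$ are adjacent if they differ in one sample. All norms are Euclidean.

\begin{defi}
(DP \cite{dwork2006} and concentrated DP (CDP) \cite{bun2016}) An algorithm $\mathcal{A}$ is $(\epsilon,\delta)$-DP if $\mathrm{P}(\mathcal{A}(D)\in S)\leq e^\epsilon\mathrm{P}(\mathcal{A}(D')\in S)+\delta$ for all adjacent $D,D'$ and all events $S$. It is $\rho$-CDP if, for all adjacent $D,D'$ and all $q>1$, the R\'enyi divergence of order $q$ between $\mathcal{A}(D)$ and $\mathcal{A}(D')$ is at most $\rho q$.
\end{defi}

\begin{lem}\label{lem:basics}
(\cite{bun2016}) The following rules hold.

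(1) If a statistic in $\mathbb{R}^d$ moves by at most $\Delta$ between adjacent datasets, then releasing it with noise $\mathcal{N}(0,\sigma^2\mathbf{I})$ is $\Delta^2/(2\sigma^2)$-CDP.

(2) An adaptive composition of $T$ algorithms, each $\rho$-CDP, is $T\rho$-CDP, and so is any function of its output.

(3) A $\rho$-CDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{lem}

Let $\bZ,\bZ_1,\ldots,\bZ_n$ be i.i.d., let $\mathcal{W}\subseteq\mathbb{R}^d$ be closed and convex, and let the loss $l(\bw,\mathbf{z})$ be convex in $\bw$. We write $\nabla l$ for its gradient, or for a measurable choice of subgradient. The population risk is $F(\bw)=\E[l(\bw,\bZ)]$, and $\bw^*$ minimizes it over $\mathcal{W}$. With $\nabla F(\bw)=\E[\nabla l(\bw,\bZ)]$, convexity gives
\begin{equation}
F(\bw)-F(\bw^*)\leq\langle\nabla F(\bw),\bw-\bw^*\rangle.
\label{eq:convex}
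\end{equation}

\begin{ass}\label{ass}
For known constants $L,M>0$ and $p\geq 2$:

(a) $\norm{\bw-\bw'}\leq L$ for all $\bw,\bw'\in\mathcal{W}$;

(b) $\E[|\langle\bu,\nabla l(\bw,\bZ)\rangle|^p]\leq M^p$ for all $\bw\in\mathcal{W}$ and all unit vectors $\bu$.
\end{ass}

This is Assumption 1 of \cite{zhao2024} with the smoothness of $F$ removed. It implies $\norm{\nabla F(\bw)}\leq M$, so every point of $\mathcal{W}$ has excess risk at most $ML$. Our goal is the following theorem.

\begin{thm}\label{thm:target}
(The guarantee of \cite{zhao2024}, Theorem 7) Let $0<\epsilon\leq 1$ and $0<\delta<1$. There is an $(\epsilon,\delta)$-DP algorithm whose output $\hat{\bw}$ satisfies, under Assumption \ref{ass},
\begin{equation}
\E[F(\hat{\bw})]-F(\bw^*)\lesssim\sqrt{\frac{d}{n}}+\sqrt{d}\left(\frac{\sqrt{d}}{n\epsilon}\right)^{1-\frac{1}{p}}\ln\frac{1}{\delta}\,\ln(nd).
\label{eq:target}
\end{equation}
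\end{thm}

In \cite{zhao2024}, the algorithm is the iterative updating method. We replace that method and make no claim about it. In our proof, $\lesssim$ hides an absolute constant times $ML$.

Like \cite{kamath2022,zhao2024}, we use projected gradient descent. From a fixed $\bw_1\in\mathcal{W}$ and gradient estimates $\bg_1,\ldots,\bg_T$, it computes
\begin{equation}
\bw_{t+1}=\Pi_\mathcal{W}(\bw_t-\eta\bg_t),\qquad\hat{\bw}=\frac{1}{T}\sum_{t=1}^T\bw_t,
\label{eq:update}
\end{equation}
where $\Pi_\mathcal{W}$ is the Euclidean projection. The next lemma is the usual regret bound \cite{zinkevich2003}, proved in Appendix \ref{app:opt}.

\begin{lem}\label{lem:opt}
For any square-integrable random vectors $\bg_1,\ldots,\bg_T$, let
\[
B=\max_t\E[\langle\nabla F(\bw_t)-\bg_t,\bw_t-\bw^*\rangle],\qquad G^2=\max_t\E[\norm{\bg_t}^2].
\]
Then the output of \eqref{eq:update} satisfies
\[
\E[F(\hat{\bw})]-F(\bw^*)\leq\frac{L^2}{2\eta T}+\frac{\eta G^2}{2}+B.
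\]
\end{lem}

Note that $B$ involves the gradient error along a single random direction, and only in expectation.

\section{Simple Clipping Method}

Let $\Clip(\mathbf{x},R)=\mathbf{x}/\max\{1,\norm{\mathbf{x}}/R\}$. Denote the clipped gradient and its mean by
\[
\bY(\bw,\mathbf{z})=\Clip(\nabla l(\bw,\mathbf{z}),R),\qquad\mu(\bw)=\E[\bY(\bw,\bZ)].
\]
Algorithm \ref{alg} is the simple clipping method of \cite{zhao2024}, a full-batch form of the algorithm in \cite{abadi2016}. Only the parameters and the analysis are different.

\begin{algorithm}[t]
\caption{Gradient descent with simple clipping}\label{alg}
\textbf{Input:} samples $\bZ_1,\ldots,\bZ_n$\\
\textbf{Parameters:} $\bw_1\in\mathcal{W}$, radius $R$, noise level $\sigma$, step size $\eta$, number of steps $T$
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,T$}
\STATE $\bg_t=\frac{1}{n}\sum_{j=1}^n\bY(\bw_t,\bZ_j)+\bW_t$, with fresh noise $\bW_t\sim\mathcal{N}(0,\sigma^2\mathbf{I})$;
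\STATE $\bw_{t+1}=\Pi_\mathcal{W}(\bw_t-\eta\bg_t)$;
\ENDFOR
\RETURN $\hat{\bw}=\frac{1}{T}\sum_{t=1}^T\bw_t$
\end{algorithmic}
\end{algorithm}

\subsection{Intuition}

Bernstein's inequality and a union bound over $e^{\tilde{O}(d)}$ points give an error of order $\sqrt{d/n}+Rd/n$, up to logarithms. The second summand is the extra term in \cite{zhao2024}. It appears because exponentially small tail probabilities depend on the range $R$ of the clipped gradients.

A comparison in $\chi^2$ divergence needs only second moments. Deleting $\bZ_i$ shifts the mean of $\bg_t$ by $\bY(\bw_t,\bZ_i)/n$. In units of $\sigma^2$, the squared shifts over $T$ steps add up to at most $TR^2/(n\sigma)^2$. In the run without $\bZ_i$, their expected sum is at most $TdM^2/(n\sigma)^2$. Privacy requires the first quantity to be small. We show that once it is at most $1/8$, the divergence is at most eight times the second quantity, which does not contain $R$.

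\subsection{Mean Estimation}

We begin with a fixed point $\bw$.

\begin{lem}\label{lem:clip}
Under Assumption \ref{ass}, for all $\bw\in\mathcal{W}$ and $\bu\in\mathbb{R}^d$,
\begin{equation}
\E[\langle\bu,\bY(\bw,\bZ)\rangle^2]\leq M^2\norm{\bu}^2,\qquad\E[\norm{\bY(\bw,\bZ)}^2]\leq dM^2,
\label{eq:second}
\end{equation}
and
\begin{equation}
\norm{\nabla F(\bw)-\mu(\bw)}\leq M\left(\frac{M\sqrt{d}}{R}\right)^{p-1}.
\label{eq:bias}
\end{equation}
\end{lem}

The proof is in Appendix \ref{app:clip}. Inequality \eqref{eq:bias} compares two deterministic functions, so it also holds at the random point $\bw_t$. What remains is the difference between $\mu(\bw_t)$ and the clipped gradients of the samples that produced $\bw_t$. This is the main step, and it is proved in Appendix \ref{app:reuse}.

\begin{lem}\label{lem:reuse}
Under Assumption \ref{ass}, if $8TR^2\leq n^2\sigma^2$, then for all $i\leq n$ and $t\leq T$, Algorithm \ref{alg} satisfies
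\[
\E[\langle\mu(\bw_t)-\bY(\bw_t,\bZ_i),\bw_t-\bw^*\rangle]\leq\frac{M^2L\sqrt{8Td}}{n\sigma}.
\]
\end{lem}

\subsection{Optimization}

Fix a privacy level $0<\rho\leq 1/4$ and an accuracy
\begin{equation}
\alpha\geq\alpha_0:=\max\left\{\sqrt{\frac{d}{n}},\left(\frac{d}{n\sqrt{\rho}}\right)^{1-\frac{1}{p}}\right\}.
\label{eq:alpha}
\end{equation}
For a given number of steps $T$, set
\begin{equation}
R=M\sqrt{d}\,\alpha^{-\frac{1}{p-1}},\qquad\sigma^2=\frac{2M^2\alpha^2T}{d},\qquad\eta=\frac{L}{M\alpha T}.
\label{eq:param}
\end{equation}
When $\sqrt{d/n}$ is the larger term in \eqref{eq:alpha}, this is more noise than privacy requires. The surplus limits overfitting. We check privacy first and then bound the risk.

\begin{thm}\label{thm:dp}
With the parameters \eqref{eq:param}, Algorithm \ref{alg} is $\rho$-CDP.
\end{thm}
\begin{proof}
Given $\bw_t$, replacing one sample moves the clipped average by at most $2R/n$. By Lemma \ref{lem:basics}(1) and (2), the algorithm is CDP with parameter
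\begin{equation}
\frac{2TR^2}{n^2\sigma^2}=\left(\frac{d}{n\alpha^{p/(p-1)}}\right)^2\leq\rho,
\label{eq:privacy}
\end{equation}
where the inequality follows from \eqref{eq:alpha}.
\end{proof}

\begin{thm}\label{thm:risk}
Under Assumption \ref{ass}, with the parameters \eqref{eq:param} and any $T\geq R^2/(M\alpha)^2$,
\begin{equation}
\E[F(\hat{\bw})]-F(\bw^*)\leq 5ML\alpha.
\label{eq:risk}
\end{equation}
\end{thm}
\begin{proof}
Split the gradient error as
\[
\nabla F(\bw_t)-\bg_t=\big[\nabla F(\bw_t)-\mu(\bw_t)\big]+\frac{1}{n}\sum_{i=1}^n\big[\mu(\bw_t)-\bY(\bw_t,\bZ_i)\big]-\bW_t,
\]
and take the expected inner product with $\bw_t-\bw^*$. By \eqref{eq:bias}, the first term contributes at most $ML\alpha$. Lemma \ref{lem:reuse} applies because of \eqref{eq:privacy} and $\rho\leq 1/4$, so the second term contributes at most $2MLd/(n\alpha)\leq 2ML\alpha$. The noise $\bW_t$ is centered and independent of $\bw_t$ and the data, so it contributes zero. Thus
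\begin{equation}
B\leq 3ML\alpha,\qquad G^2\leq R^2+d\sigma^2\leq 3M^2\alpha^2T.
\label{eq:bg}
\end{equation}
Lemma \ref{lem:opt} now bounds the excess risk by $(\frac12+\frac32+3)ML\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:target}]
If $n=1$, any fixed point of $\mathcal{W}$ satisfies \eqref{eq:target}, so let $n\geq 2$. For $\delta\leq 1/2$, take $\rho=\epsilon^2/(9\ln(1/\delta))$ and $\alpha=\alpha_0$. Then $\rho\leq\epsilon/4\leq 1/4$ and $\rho+2\sqrt{\rho\ln(1/\delta)}\leq\epsilon/4+2\epsilon/3\leq\epsilon$. By Theorem \ref{thm:dp} and Lemma \ref{lem:basics}(3), Algorithm \ref{alg} is $(\epsilon,\delta)$-DP. Theorem \ref{thm:risk} gives
\begin{equation}
\E[F(\hat{\bw})]-F(\bw^*)\leq 5ML\max\left\{\sqrt{\frac{d}{n}},\left(\frac{3d\sqrt{\ln(1/\delta)}}{n\epsilon}\right)^{1-\frac{1}{p}}\right\}.
\label{eq:final}
\end{equation}
This implies \eqref{eq:target}, since $\ln(nd)\geq\ln 2$, $1\leq 3\sqrt{\ln(1/\delta)}\leq 4\ln(1/\delta)$, and
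\begin{equation}
\left(\frac{d}{n\epsilon}\right)^{1-\frac{1}{p}}=d^{-\frac{1}{2p}}\cdot\sqrt{d}\left(\frac{\sqrt{d}}{n\epsilon}\right)^{1-\frac{1}{p}}.
\label{eq:gain}
\end{equation}

The degenerate range $\delta>1/2$ needs no noise. Choose $m=\lfloor n/2\rfloor$ distinct samples uniformly at random and run \eqref{eq:update} for $m$ steps, using the gradient of a new sample at each step. Any given sample is used with probability at most $1/2$, so this is $(0,1/2)$-DP. Here $B=0$ and $G^2\leq dM^2$, so Lemma \ref{lem:opt} with $\eta=L/(M\sqrt{dm})$ gives excess risk at most $ML\sqrt{d/m}$.
\end{proof}

By \eqref{eq:gain}, our privacy term is smaller by a factor of $d^{1/(2p)}$ than the lower bound of \cite{kamath2022}, which is quoted as Theorem 1 in \cite{zhao2024}. That lower bound is proved for gradients with bounded moments in each \emph{coordinate}, a larger class of distributions. Our result shows that it does not carry over to Assumption \ref{ass}. The appropriate comparison is with mean estimation under directional moments, whose optimal rate \cite{kamath2020,narayanan2023} agrees with \eqref{eq:final} up to logarithms.

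Finally, we consider the number of steps. The next result is not needed for Theorem \ref{thm:target}, and it is proved in Appendix \ref{app:steps}.

\begin{thm}\label{thm:steps}
If $\alpha\leq 1$, then the conclusion of Theorem \ref{thm:risk} holds for every $T\geq 4/\alpha^2$.
\end{thm}

Theorem 7 of \cite{zhao2024} uses $T_0$ steps, where $1/\sqrt{T_0}=\sqrt{d}(\sqrt{d}/n\epsilon)^{1-1/p}$. With $\rho$ as above and $\alpha=\max\{\alpha_0,2/\sqrt{T_0}\}$, Algorithm \ref{alg} therefore attains \eqref{eq:target} in $\lceil T_0\rceil$ steps as well. (If this $\alpha$ exceeds $1$, then \eqref{eq:risk} is trivial.)

\section{Conclusion}

Gradient descent with simple clipping attains the main risk bound of \cite{zhao2024} for all $\epsilon\leq 1$, with a better dependence on $d$ and without smoothness. The proof replaces uniform convergence by a comparison with the run that ignores one sample. This comparison uses only second moments, so no mean estimator with subgaussian tails is needed.

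\appendices

\section{Proof of Lemma \ref{lem:opt}}\label{app:opt}

Projection onto $\mathcal{W}$ does not increase the distance to $\bw^*$, so
\[
2\eta\langle\bg_t,\bw_t-\bw^*\rangle\leq\norm{\bw_t-\bw^*}^2-\norm{\bw_{t+1}-\bw^*}^2+\eta^2\norm{\bg_t}^2.
\]
Summed over $t$, the distances telescope to at most $L^2$. Together with Jensen's inequality and \eqref{eq:convex}, this gives
\[
\E[F(\hat{\bw})]-F(\bw^*)\leq\frac{1}{T}\sum_{t=1}^T\E[\langle\bg_t,\bw_t-\bw^*\rangle]+B\leq\frac{L^2}{2\eta T}+\frac{\eta G^2}{2}+B.
\]

\section{Proof of Lemma \ref{lem:clip}}\label{app:clip}

Write $\bX=\nabla l(\bw,\bZ)$ and $\bY=\Clip(\bX,R)$. Then $\bY=c\bX$ for a random $c\in[0,1]$, with $c=1$ unless $\norm{\bX}>R$. Since $p\geq 2$, we have $\E[\langle\bu,\bY\rangle^2]\leq\E[\langle\bu,\bX\rangle^2]\leq M^2\norm{\bu}^2$. Summing over the coordinate vectors gives the other half of \eqref{eq:second}.

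By Jensen's inequality, $\E[\norm{\bX}^p]\leq d^{p/2-1}\sum_{j=1}^d\E[|X_j|^p]\leq(M\sqrt{d})^p$. For a unit vector $\bu$, the inequalities of H\"older and Markov give
\[
\E[\langle\bu,\bX-\bY\rangle]\leq\E\big[|\langle\bu,\bX\rangle|\mathbf{1}(\norm{\bX}>R)\big]\leq M\,\mathrm{P}(\norm{\bX}>R)^{1-\frac{1}{p}}\leq M\left(\frac{M\sqrt{d}}{R}\right)^{p-1}.
\]
Taking the supremum over $\bu$ proves \eqref{eq:bias}.

\section{Proof of Lemma \ref{lem:reuse}}\label{app:reuse}

Fix $i$. Let $P$ be the joint law of $(\bZ_1,\ldots,\bZ_n,\bg_1,\ldots,\bg_T)$ in Algorithm \ref{alg}. Let $Q$ be their joint law when the summand $j=i$ is deleted from every $\bg_t$, with the factor $1/n$ unchanged. Under both laws, $\bw_t$ is the same function of $\bg_1,\ldots,\bg_{t-1}$. Under $Q$, it is independent of $\bZ_i$, so \eqref{eq:second} applies to $\bY(\bw_t,\bZ_i)$ conditionally on $\bw_t$.

\textbf{The likelihood ratio.} Let $\mathcal{F}_t$ be generated by all $n$ samples and $\bg_1,\ldots,\bg_t$. Define
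\[
\ba_t=\frac{\bY(\bw_t,\bZ_i)}{n\sigma},\qquad\bxi_t=\frac{1}{\sigma}\Big(\bg_t-\frac{1}{n}\sum_{j\neq i}\bY(\bw_t,\bZ_j)\Big).
\]
The vector $\ba_t$ is $\mathcal{F}_{t-1}$-measurable. By the hypothesis $8TR^2\leq n^2\sigma^2$ and by \eqref{eq:second},
\begin{equation}
\norm{\ba_t}^2\leq\frac{1}{8T},\qquad\E_Q[\norm{\ba_t}^2]\leq\frac{dM^2}{n^2\sigma^2}.
\label{eq:shift}
\end{equation}
Given $\mathcal{F}_{t-1}$, the law of $\bxi_t$ is $\mathcal{N}(\ba_t,\mathbf{I})$ under $P$ and $\mathcal{N}(0,\mathbf{I})$ under $Q$. The samples have the same law under both. Hence $dP/dQ=\Lambda_T$, where
\[
\Lambda_0=1,\qquad\Lambda_t=\Lambda_{t-1}\exp\left(\langle\ba_t,\bxi_t\rangle-\tfrac12\norm{\ba_t}^2\right).
\]
The Gaussian moment generating function gives
\begin{equation}
\E_Q[\Lambda_t\mid\mathcal{F}_{t-1}]=\Lambda_{t-1},\qquad\E_Q[\Lambda_t^2\mid\mathcal{F}_{t-1}]=\Lambda_{t-1}^2e^{\norm{\ba_t}^2}.
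\label{eq:moments}
\end{equation}

\textbf{Bound of its variance.} Let $v_t=\E_Q[(\Lambda_t-1)^2]=\E_Q[\Lambda_t^2]-1$, so that $v_T$ is the $\chi^2$ divergence of $P$ from $Q$. By \eqref{eq:shift} and \eqref{eq:moments}, $0=v_0\leq v_1\leq\cdots\leq v_T\leq e^{1/8}-1$. Moreover,
\begin{align}
v_t-v_{t-1}&=\E_Q\left[\Lambda_{t-1}^2\big(e^{\norm{\ba_t}^2}-1\big)\right]\nonumber\\
&\overset{(a)}{\leq}4\E_Q[\norm{\ba_t}^2]+4\E_Q\left[(\Lambda_{t-1}-1)^2\norm{\ba_t}^2\right]\nonumber\\
&\overset{(b)}{\leq}\frac{4dM^2}{n^2\sigma^2}+\frac{v_T}{2T}.
\label{eq:recursion}
\end{align}
Step (a) uses $e^x-1\leq 2x$ on $[0,1]$ and $y^2\leq 2+2(y-1)^2$. Step (b) uses both parts of \eqref{eq:shift} and $v_{t-1}\leq v_T$. Sum over $t$ and subtract $v_T/2$ from both sides to get
\begin{equation}
v_T\leq\frac{8TdM^2}{n^2\sigma^2}.
\label{eq:chi}
\end{equation}

\textbf{Change of measure.} Let $h=\langle\mu(\bw_t)-\bY(\bw_t,\bZ_i),\bw_t-\bw^*\rangle$. Under $Q$ and given $\bw_t$, it has mean zero, and by \eqref{eq:second} its variance is at most $M^2L^2$. The Cauchy--Schwarz inequality yields
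\[
\E_P[h]=\E_Q[(\Lambda_T-1)h]\leq ML\sqrt{v_T},
\]
and the lemma follows from \eqref{eq:chi}.

\section{Proof of Theorem \ref{thm:steps}}\label{app:steps}

The lower bound on $T$ in Theorem \ref{thm:risk} was used only for the bound of $G^2$ in \eqref{eq:bg}. It is enough to show that $R^2$ can be replaced there by $4M^2$.

Fix $t$. For $0\leq k\leq n$, let $P_k$ be the law of the run that keeps only the summands $j\leq k$ at every step, and define
\[
\bS_k=\frac{1}{n}\sum_{j\leq k}\bY(\bw_t,\bZ_j),\qquad m_k=\E_{P_k}[\norm{\bS_k}^2].
\]
For $k\geq 1$, the ratio $\Lambda=dP_k/dP_{k-1}$ has the form given in Appendix \ref{app:reuse}, with $i=k$ and with the sum in $\bxi_t$ taken over $j<k$. In particular, $\E_{P_{k-1}}[\Lambda^2]\leq e^{1/8}\leq 2$. Also, since $d/n\leq\alpha^2\leq 1$ and $p\geq 2$, we have $R^2/n\leq M^2\alpha^{2-2/(p-1)}\leq M^2$. Therefore
\begin{align*}
m_k&\overset{(a)}{=}\frac{k}{n}\,\E_{P_k}[\langle\bY(\bw_t,\bZ_k),\bS_k\rangle]\\
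&\leq\frac{R^2}{n}+\E_{P_{k-1}}\big[\Lambda\,|\langle\bY(\bw_t,\bZ_k),\bS_{k-1}\rangle|\big]\\
&\overset{(b)}{\leq}M^2+M\sqrt{2m_{k-1}}.
\end{align*}
Step (a) holds because the run $P_k$ is symmetric in $\bZ_1,\ldots,\bZ_k$. Step (b) uses the Cauchy--Schwarz inequality and \eqref{eq:second}, since $\bZ_k$ is independent of $(\bw_t,\bS_{k-1})$ under $P_{k-1}$.

As $m_0=0$ and $1+\sqrt{8}\leq 4$, induction gives $m_n\leq 4M^2$. Hence $G^2\leq 4M^2+d\sigma^2\leq 3M^2\alpha^2T$ whenever $T\geq 4/\alpha^2$, as required.

\end{document}
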